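# WEIGHT FUNCTIONS FOR WHICH THE MAXIMUM RISK CAN BE MINIMIZED WITHOUT RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In [1] Wald treated the following problem. A parameter $\theta$ lies in a compact set $\Omega\subset\mathbf R^k$. The loss from estimating it by $a\in\Omega$ is given by a continuous weight function $W(\theta,a)\ge 0$ with $W(\theta,\theta)=0$. We take the sample $E=(x_1,\dots,x_n)$ to consist of $n$ independent observations with a common density $p(x,\theta)$, continuous in $(x,\theta)$. The observations may be vectors, so the case $n=1$ covers an arbitrary continuous joint density. An *estimate* is a Borel function $\delta(E)$ with values in $\Omega$, and its risk is

$$r(\theta\mid\delta)=\int W[\theta,\delta(E)]\,p(E,\theta)\,dE,\qquad p(E,\theta)=\prod_i p(x_i,\theta). \tag{1.1}$$

An estimate is *minimax* if it minimizes the maximum of (1.1), and *optimum* if it is also admissible. Estimates are not randomized.

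Wald proved that an optimum estimate exists under a further hypothesis, his Assumption 4, which makes all Bayes estimates essentially unique. He remarked that his assumptions could be weakened, and he attributed the need for them in part to the exclusion of mixed strategies for the statistician. Two other sufficient conditions were found soon afterwards. Hodges and Lehmann [2] showed that randomization is unnecessary when the loss is convex. Dvoretzky, Wald and Wolfowitz [3] showed the same for finitely many atomless distributions, and gave counterexamples for infinitely many.

We determine exactly how far Assumption 4 can be weakened as a condition on the weight function. The answer depends on the sample size. Say that $W$ satisfies *Condition $C(N)$* if for every probability measure $\nu$ on $\Omega$ there are points $a_1,\dots,a_N\in\Omega$, not necessarily distinct, with

$$\frac1N\sum_{i=1}^N W(\theta,a_i)\le\int W(\theta,a)\,d\nu(a)\qquad\text{for all }\theta\in\Omega. \tag{1.2}$$

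Suppose that $\Omega$ has no isolated points and that $W(\theta,a)>0$ for $a\ne\theta$. (Slightly less is assumed in Section 3.) Our main results are these.

(1) An optimum estimate based on $n$ observations exists for every continuous density if and only if $C(n!)$ holds.

(2) If $C(n!)$ fails, there is an identifiable family of densities on the line, with a common support, for which no estimate based on $n$ observations is minimax. If $\Omega$ is connected and the loss is squared Euclidean distance, the density can be taken real analytic in $\theta$.

(3) For each $n$, a minimax estimate symmetric in the observations exists for every continuous density if and only if $C(1)$ holds.

(4) The conclusion of (1) holds for an axis in $\mathbf R^d$, $d\ge2$, under squared sine loss exactly when $n!\ge d$. Under squared Euclidean distance it holds for a rotation of $\mathbf R^3$ exactly when $n\ge3$, for a point of a circle exactly when $n\ge2$, and for a point of a non-circular ellipse for no $n$.

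Sufficiency in (1) is simple, because the order of the observations is a chance mechanism with $n!$ equally likely outcomes. The main work is the converse, which shows that in the worst case nothing more can be obtained from the sample. The density constructed depends on $n$. We leave open whether it can be taken smooth for every smooth weight function.

## 2. Reduction of the problem to a comparison of loss functions

Let $M=\max W$, and let $\omega(h)$ be the maximum of $|W(\theta,a)-W(\theta',a)|$ over all $a$ and all $|\theta-\theta'|\le h$. Denote by $K$ the set of functions

$$w(\theta)=\int W(\theta,a)\,d\nu(a), \tag{2.1}$$

where $\nu$ is a probability measure on $\Omega$. This is a compact convex subset of $C(\Omega)$. Its members lie between $0$ and $M$ and have modulus of continuity $\omega$. Let $K_N\subset K$ be the compact set of functions on the left of (1.2). Condition $C(N)$ says that every member of $K$ lies above some member of $K_N$. It implies $C(N')$ whenever $N$ divides $N'$.

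A randomized estimate affects the risk only through its expected loss given $E$. We therefore define a *rule* to be a Borel map $E\mapsto w_E\in K$, with risk $r(\theta)=\int w_E(\theta)p(E,\theta)\,dE$. We have

$$|r(\theta)-r(\theta')|\le\omega(|\theta-\theta'|)+M\int|p(E,\theta)-p(E,\theta')|\,dE. \tag{2.2}$$

By Scheffé's theorem the risk functions of all rules are thus equicontinuous, as in [1, Lemma 4.5].

If $\pi$ is a permutation, write $\pi E$ for the permuted sample. Since $p(\pi E,\theta)=p(E,\theta)$, averaging a rule over permutations does not change its risk. In particular an estimate $\delta$ has the same risk as the symmetric rule

$$w^\delta_E=\frac1{n!}\sum_\pi W[\,\cdot\,,\delta(\pi E)]\in K_{n!}. \tag{2.3}$$

## 3. Assumptions concerning the parameter space, the densities and the weight function

The first three assumptions correspond to those of [1] and are in force throughout.

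ASSUMPTION 1. *$\Omega$ is a non-empty compact subset of $\mathbf R^k$.*

ASSUMPTION 2. *$W$ is continuous and non-negative on $\Omega\times\Omega$, and $W(\theta,\theta)=0$.*

ASSUMPTION 3. *The observations are independent, with a common Lebesgue density $p(x,\theta)$ on a Euclidean space, continuous in $(x,\theta)$.*

Following [1], call $a$ and $a'$ *interchangeable* if $W(\cdot,a)=W(\cdot,a')$. The next two assumptions are used only to prove necessity.

ASSUMPTION 4′. *If $W(\theta,a)=0$, then $a$ and $\theta$ are interchangeable.*

ASSUMPTION 5. *$\Omega$ has no isolated points.*

Assumption 5 cannot simply be omitted, since by [3] randomization is unnecessary when $\Omega$ is finite.

We speak of the *analytic case* if $\Omega$ is connected and the functions $W(\cdot,a)$ all extend to members of one finite dimensional space of real analytic functions on a neighborhood of $\Omega$. All members of $K$ then extend in the same way. Squared Euclidean distance on a connected set is an example.

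Wald's Assumption 4 requires that, for every prior $f$ and every $E$, the points $a$ minimizing $\int W(\theta,a)p(E,\theta)\,df(\theta)$ be interchangeable.

LEMMA 3.1. *Wald's Assumption 4 implies Assumption 4′ and Condition $C(1)$.*

PROOF: Fix $E$. If $p(E,\theta_0)=0$ for some $\theta_0$, the point mass at $\theta_0$ shows that all points are interchangeable, and there is nothing to prove. Otherwise every probability measure $\mu$ is a posterior at $E$, so the minimizers of $\int W(\theta,a)\,d\mu(\theta)$ are interchangeable. Point masses $\mu$ give Assumption 4′.

Given $z\in K$, the function $\int(w-z)\,d\mu$ is continuous and affine in each of $w$ and $\mu$, which range over compact convex sets. It therefore has a saddle point $(w,\mu)$, by [4]. The value is at most $0$, so $w\le z$. A measure $\nu$ representing $w$ in (2.1) is carried by the minimizers for $\mu$. Hence $w\in K_1$, and Lemma 3.1 is proved.

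The converse is false, as absolute error on an interval shows.

## 4. Construction of a rule of constant risk which minimizes an average risk

In this section $n$ and $N$ are fixed positive integers, Assumptions 4′ and 5 hold, and $C(N)$ fails. We shall construct an experiment with finitely many outcomes, one of which is a blank. Any other outcome locates $\theta$ fairly accurately. When all $n$ observations are blank, the statistician will need a loss function that no member of $K_N$ can match. We begin with five lemmas.

LEMMA 4.1. *There are $z\in K$ and $\epsilon,v>0$ such that every $w\in K$ with $w\le z+4\epsilon$ lies outside $K_N$ and satisfies $w\ge 2v$ on $\Omega$.*

PROOF: Choose $z$ lying above no member of $K_N$. The function $\max_\theta[w(\theta)-z(\theta)]$ has a positive minimum on $K_N$. Take $4\epsilon$ smaller than this minimum.

Suppose that $w\le z+4\epsilon$ and $w(\theta)=0$. By Assumption 4′, a measure representing $w$ is carried by points interchangeable with $\theta$. Then $w=W(\cdot,\theta)\in K_N$, which is impossible. Compactness now gives $v$, and Lemma 4.1 is proved.

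Put $\alpha=\min\{v/2,\ \epsilon v/(2M)\}$.

LEMMA 4.2. *If $b_0>v$ and $b_1,\dots,b_n<v$, the equation*

$$\sum_{j=0}^n\binom nj y^jb_j=v(1+y)^n \tag{4.1}$$

*has exactly one positive root $y$, which depends analytically on the $b_j$. If $2v\le b_0\le M$ and $0\le b_j\le\alpha$ for $j\ge1$, then*

$$1\le(1+y)^n-1\le 2M/v,\qquad v(1+y)^n\le b_0+\epsilon. \tag{4.2}$$

PROOF: Write (4.1) as $b_0-v=\sum_{j\ge1}\binom nj y^j(v-b_j)$. The right side increases from $0$ to $\infty$ with positive derivative, which gives the first assertion. The bounds $v/2\le v-b_j\le v$ give the first part of (4.2). The left side of (4.1) is then at most $b_0+2M\alpha/v\le b_0+\epsilon$. This proves Lemma 4.2.

Let $J\subset(0,\infty)$ be the compact interval of values $y$ allowed by the first part of (4.2). Choose $h>0$ with

$$\omega(7h)\le\min\{\alpha/3,\epsilon\}.$$

Choose a finite set $T\subset\Omega$ which has the same affine hull as $\Omega$ and comes within distance $h$ of every point of $\Omega$. For $w\in K$ and any constant $c$,

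$$w\le z+c\ \text{ on }T\quad\text{implies}\quad w\le z+c+2\epsilon\ \text{ on }\Omega. \tag{4.3}$$

Let $\lambda$ be the uniform distribution on $T$. In the analytic case let $\lambda$ be instead a discrete probability measure whose atoms include $T$ and are dense in $\Omega$.

LEMMA 4.3. *There are $w_0\in K$ and a finite measure $\mu$ equivalent to $\lambda$ such that $w_0$ minimizes $\int w\,d\mu$ over $K$, $w_0\le z+\epsilon$ on $T$, and $w_0\ge2v$ on $\Omega$.*

PROOF: For $\Lambda>0$ let $w_0$ minimize $\int e^{\Lambda(w-z)}d\lambda$ over $K$. The minimum is at most $1$, because $z\in K$. Every point of $T$ is an atom of $\lambda$, so $w_0\le z+\epsilon$ on $T$ if $\Lambda$ is large enough. By (4.3) and Lemma 4.1, $w_0\ge2v$. Differentiation along segments in $K$ shows that $w_0$ minimizes $\int w\,d\mu$ for $d\mu=e^{\Lambda(w_0-z)}d\lambda$. This proves Lemma 4.3.

For $L>0$ and $\eta\in T$ put

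$$q_\eta(\theta)=\frac{e^{-L|\theta-\eta|^2}}{\sum_{\eta'\in T}e^{-L|\theta-\eta'|^2}}.$$

For a string $s=(\eta_1,\dots,\eta_j)\in T^j$, $1\le j\le n$, put $q_s=q_{\eta_1}\cdots q_{\eta_j}$. A *table* assigns a function $w_s\in K$ to each such string. Call a table *accurate* if

$$b_j(\theta):=\sum_{s\in T^j}q_s(\theta)w_s(\theta)\le\alpha\qquad(\theta\in\Omega,\ j=1,\dots,n). \tag{4.4}$$

Call it a *reply* to a continuous function $y:\Omega\to J$ if, for every $j$ and every $s\in T^j$, the function $w_s$ minimizes $\int w\,y^jq_s\,d\mu$ over $w\in K$.

LEMMA 4.4. *For sufficiently large $L$, every reply to every continuous $y:\Omega\to J$ is accurate.*

PROOF: For all $\theta\in\Omega$ we have

$$|T|^{-1}e^{-L|\theta-\eta|^2}\le q_\eta(\theta)\le e^{-L(|\theta-\eta|^2-h^2)}. \tag{4.5}$$

Fix $\theta$. Strings containing a point farther than $2h$ from $\theta$ contribute at most $Mn|T|e^{-3Lh^2}$ to $b_j(\theta)$.

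Let $s=(\eta_1,\dots,\eta_j)$ be any other string. By (4.5),

$$q_s(\eta_1)\ge|T|^{-j}e^{-16jLh^2},\qquad q_s(\theta')\le e^{-24jLh^2}\quad\text{if }|\theta'-\theta|>7h.$$

Let $\mu_s$ be the probability measure proportional to $y^jq_s\,d\mu$. Since $\eta_1$ is an atom of $\mu$, the measure $\mu_s$ gives mass at most $Ce^{-8Lh^2}$ to the set $|\theta'-\theta|>7h$. Here $C$ does not depend on $L,\theta,s$ or $y$. Consequently

$$\Big|\int w\,d\mu_s-w(\theta)\Big|\le\alpha/3+MCe^{-8Lh^2}\qquad(w\in K).$$

Apply this to the minimizer $w_s$ and to its competitor $W(\cdot,\theta)$, which vanishes at $\theta$. We obtain $w_s(\theta)\le2\alpha/3+2MCe^{-8Lh^2}$. Since $\sum_{s\in T^j}q_s=1$, (4.4) holds for large $L$. This proves Lemma 4.4.

Fix such an $L$. Next put $e(0)=0$ and $e(j)=(n+1)^{j-1}$ for $j\ge1$, and define

$$f_t(u)=\sum_{j=0}^\infty4^{-j}t^{e(j)}\cos(j\pi u)\qquad(0\le u\le1,\ |t|<1). \tag{4.6}$$

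Each $f_t$ is a probability density on $[0,1]$, and $f_t\ge2/3$.

LEMMA 4.5. *If $H$ is bounded and measurable on $[0,1]^n$, then $\int H(u)\prod_if_t(u_i)\,du$ is analytic in $t$ for $|t|<1$. If this integral equals $v$ for all $t$, then the average of $H$ over permutations of its arguments equals $v$ almost everywhere.*

PROOF: We may replace $H$ by this average. The integral is the absolutely convergent series

$$\sum_{j_1,\dots,j_n\ge0}4^{-j_1-\dots-j_n}\,t^{e(j_1)+\dots+e(j_n)}\int H(u)\prod_i\cos(j_i\pi u_i)\,du.$$

The digits of the exponent in base $n+1$ determine $j_1,\dots,j_n$ up to order. Each coefficient of the power series that occurs here is therefore a positive multiple of a single cosine coefficient of $H$. Products of cosines form a complete orthogonal system on $[0,1]^n$, and Lemma 4.5 follows.

We now construct the experiment. Its outcomes are the points of $T$ and a blank, written $*$. If $P_\theta$ is a distribution on these outcomes and $\sigma=(\sigma_1,\dots,\sigma_n)$, write $P_\theta(\sigma)=\prod_iP_\theta(\sigma_i)$. Let $\mathcal R$ denote the set of risk functions for $n$ repetitions, that is, the set of all functions

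$$\rho(\theta)=\sum_\sigma P_\theta(\sigma)w_\sigma(\theta),\qquad w_\sigma\in K. \tag{4.7}$$

THEOREM 4.1. *There are strictly positive distributions $P_\theta$ on $T\cup\{*\}$, depending continuously and injectively on $\theta$, and a probability measure $g$ equivalent to $\lambda$, such that*

(a) *the constant function $v$ belongs to $\mathcal R$;*

(b) *$\int\rho\,dg\ge v$ for every $\rho\in\mathcal R$;*

(c) *$v\le P_\eta(*)^n[z(\eta)+2\epsilon]$ for every $\eta\in T$.*

*In the analytic case $P_\theta$ is real analytic on a neighborhood of $\Omega$.*

PROOF: The accurate tables form a compact convex subset of a Banach space. It is non-empty by Lemma 4.4. Given an accurate table, let $y(\theta)$ be the root of (4.1) with $b_0=w_0(\theta)$ and with $b_j=b_j(\theta)$ from (4.4). By Lemmas 4.2 and 4.3, $y$ is a continuous function into $J$, and it depends continuously on the table in the uniform norm.

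Associate with the table the set of all replies to $y$. This set is non-empty and convex, and it consists of accurate tables by Lemma 4.4. The correspondence has a closed graph. Any correspondence of a compact convex subset of a Banach space into itself with these properties has a fixed point [5]. Fix a table which is a reply to its own function $y$, and put

$$P_\theta(*)=\frac1{1+y(\theta)},\qquad P_\theta(\eta)=\frac{y(\theta)q_\eta(\theta)}{1+y(\theta)},\qquad dg=\text{const}\cdot(1+y)^n\,d\mu.$$

Given $\sigma$, delete its blanks to obtain a string $s$ of length $j$, and take $w_\sigma=w_s$. If $j=0$, take $w_\sigma=w_0$ and $q_s=1$. Equation (4.1) says that (4.7) then equals $v$ for all $\theta$. This proves (a).

The measure $P_\theta(\sigma)\,dg$ is proportional to $y^jq_s\,d\mu$. Each $w_\sigma$ just chosen thus minimizes its own term in $\int\rho\,dg$. This proves (b).

By (4.2) and Lemma 4.3, $v[1+y(\eta)]^n\le w_0(\eta)+\epsilon\le z(\eta)+2\epsilon$. This proves (c).

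The ratios $P_\theta(\eta)/P_\theta(\eta')$ determine the scalar products $\theta\cdot(\eta-\eta')$. These determine $\theta$, because $T$ and $\Omega$ have the same affine hull. In the analytic case $b_0,\dots,b_n$ are analytic near $\Omega$, and so is $y$ by Lemma 4.2. Theorem 4.1 is proved.

A blank will be accompanied by a variable with density $f_{\tau(\theta)}$. The next theorem supplies the function $\tau$.

THEOREM 4.2. *There is a continuous function $\tau:\Omega\to[0,\frac12]$ with the following property. Suppose that $\rho_t\in\mathcal R$ for $|t|<1$, that $\rho_t(\theta)$ is analytic in $t$ for each $\theta$, and that*

$$\rho_{\tau(\theta)}(\theta)\le v\qquad(\theta\in\Omega). \tag{4.8}$$

*Then $\rho_t(\eta)=v$ for all $t$ and all $\eta\in T$. In the analytic case $\tau$ can be taken to be a polynomial.*

PROOF: We first treat the general case, in which $g$ has support $T$. Put $t_j=2^{-j}$ for $j\ge1$. The set $\mathcal R$ is equicontinuous. By Assumption 5 we can choose distinct points $\theta_{\eta,j}\in\Omega\setminus T$, converging to $\eta$ as $j\to\infty$, with

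$$|\rho(\theta_{\eta,j})-\rho(\eta)|\le t_j^{\,j}\qquad(\rho\in\mathcal R,\ \eta\in T).$$

Put $\tau(\theta_{\eta,j})=t_j$ and $\tau=0$ on $T$, and extend $\tau$ by Tietze's theorem.

From (4.8) we get $\rho_{t_j}(\eta)-v\le t_j^{\,j}$ for every $\eta\in T$. By Theorem 4.1(b), an average of these differences with fixed positive weights is non-negative. Hence $|\rho_{t_j}(\eta)-v|\le Ct_j^{\,j}$ with $C$ independent of $j$. All Taylor coefficients of $\rho_t(\eta)-v$ at $t=0$ therefore vanish, which gives the assertion.

In the analytic case $\mathcal R$ spans a finite dimensional space of continuous functions on $\Omega$, which contains the constants. Let $\psi=(\psi_1,\dots,\psi_D)$ be a basis. The atoms of $g$ are dense, so there is a finite set $S_0\supset T$ of atoms for which the vectors $\psi(\eta)$, $\eta\in S_0$, span $\mathbf R^D$. By Carathéodory's theorem, $\int_{\Omega\setminus S_0}\psi\,dg$ is a non-negative combination of finitely many values of $\psi$. Thus

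$$\int\psi\,dg=\sum_{\eta\in S}g_\eta\psi(\eta),\qquad g_\eta>0, \tag{4.9}$$

for some finite $S\supset S_0$.

Choose disjoint closed balls $B_\eta$ centered at the points of $S$. If the balls are small enough, then for any points $\theta_\eta\in B_\eta\cap\Omega$ the vectors $\psi(\theta_\eta)$ still span $\mathbf R^D$, and a small correction of the weights gives

$$\int\psi\,dg=\sum_{\eta\in S}g'_\eta\psi(\theta_\eta),\qquad g'_\eta>0. \tag{4.10}$$

Put $\tau(\theta)=c\prod_{\eta\in S}|\theta-\eta|^2$, with $c>0$ so small that $\tau\le\frac12$ on $\Omega$. Let $t>0$ be less than the minimum of $\tau$ on the boundaries of the balls. Each $B_\eta\cap\Omega$ contains a point $\theta_\eta$ with $\tau(\theta_\eta)=t$. Otherwise $B_\eta\cap\Omega\cap\{\tau<t\}$ would be a non-empty, proper, open and closed subset of the connected set $\Omega$. By (4.10) and Theorem 4.1(b),

$$\sum_{\eta\in S}g'_\eta[\rho_t(\theta_\eta)-v]=\int(\rho_t-v)\,dg\ge0.$$

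By (4.8) no term on the left is positive, so all terms vanish. Since the $\psi(\theta_\eta)$ span $\mathbf R^D$, it follows that $\rho_t=v$ on $\Omega$. This holds for all small $t>0$, and hence for all $t$ by analyticity. Theorem 4.2 is proved.

## 5. Existence and non-existence of minimax estimates

THEOREM 5.1. *If $C(n!)$ holds, then for every density satisfying Assumption 3 there is an optimum estimate based on $n$ observations. It remains minimax and admissible when randomized rules are allowed to compete. If $C(1)$ holds, it can be taken symmetric in the observations.*

PROOF: We first recall why an admissible minimax rule exists (compare [6]). Let $\beta$ be a probability measure with support $\Omega$, and let $\gamma$ be the standard normal distribution on the sample space. On the compact set $K$ the uniform topology coincides with that of $L^2(\beta)$. The rules form a bounded, closed, convex subset of $L^2(\gamma\times\beta)$, which is weakly compact.

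For each $\theta$, the risk $r(\theta)$ is affine on this set, and it is norm continuous by bounded convergence. The same holds for $\int r\,d\beta$. These functionals, and $\max_\theta r(\theta)$, are therefore weakly lower semicontinuous. Minimize $\max_\theta r(\theta)$, and among the minimizers minimize $\int r\,d\beta$. The resulting rule $w_E$ is minimax. It is admissible because risk functions are continuous. By Section 2 we may take it symmetric.

Let $N=n!$. The set of $(w,a_1,\dots,a_N)\in K\times\Omega^N$ with $N^{-1}\sum_iW(\cdot,a_i)\le w$ is compact, and by $C(N)$ it projects onto $K$. A continuous surjection between compact metric spaces has a Borel right inverse [7]. We thus obtain Borel functions $a_1(w),\dots,a_N(w)$ satisfying this inequality.

Number the permutations from $1$ to $N$. Outside a null set the observations are distinct. Let $i(E)$ be the number of the permutation that arranges them lexicographically, and put $\delta(E)=a_{i(E)}(w_E)$. As $\pi$ varies, $i(\pi E)$ takes each value once. Hence $w_E^\delta\le w_E$, and the risk of $\delta$ nowhere exceeds that of the rule. It follows that $\delta$ is minimax and admissible among all rules.

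If $C(1)$ holds, use the selection for $N=1$ and put $\delta(E)=a_1(w_E)$. This proves Theorem 5.1.

Call a density satisfying Assumption 3 *regular* if $x$ is real, distinct values of $\theta$ give distinct distributions, and $p(x,\theta)>0$ for all $\theta$ whenever $x$ lies outside a fixed finite set.

THEOREM 5.2. *Suppose that Assumptions 4′ and 5 hold and that $C(N)$ fails. For every $n$ there are a regular density and a non-empty open interval $I$ such that any minimax estimate $\delta$ based on $n$ observations satisfies*

$$w_E^\delta\notin K_N\qquad\text{for almost all }E\in I^n.$$

*In the analytic case the density is infinitely differentiable in $(x,\theta)$ and real analytic in $\theta$, for $\theta$ in a neighborhood of $\Omega$.*

PROOF: We use the objects constructed in Section 4. Divide the line, by finitely many points, into open intervals $I=I_*$ and $I_\eta$ $(\eta\in T)$. Let $\varphi_*$ and $\varphi_\eta$ be infinitely differentiable probability densities which are positive exactly on the corresponding intervals. Let $\xi$ be the distribution function of $\varphi_*$. Define

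$$p(x,\theta)=P_\theta(*)\,\varphi_*(x)\,f_{\tau(\theta)}[\xi(x)]+\sum_{\eta\in T}P_\theta(\eta)\varphi_\eta(x). \tag{5.1}$$

The intervals have the probabilities $P_\theta$, so this density is regular. The smoothness assertions follow from (4.6) and Theorems 4.1 and 4.2. Write $I_\sigma=I_{\sigma_1}\times\dots\times I_{\sigma_n}$.

We first show that there are estimates whose maximum risk tends to $v$. By Theorem 4.1(a), choose $w_\sigma\in K$ for which (4.7) equals $v$. Choose Borel functions $a_\sigma:\mathbf R\to\Omega$ of period $1$ with $\int_0^1W[\cdot,a_\sigma(u)]\,du=w_\sigma$. Put $\delta_m(E)=a_\sigma(mx_1)$ on $I_\sigma$. By the Riemann–Lebesgue lemma for bounded periodic functions, $r(\theta\mid\delta_m)\to v$ for each $\theta$ as $m\to\infty$. By (2.2) the convergence is uniform. A minimax estimate $\delta$ must therefore satisfy

$$r(\theta\mid\delta)\le v\qquad(\theta\in\Omega). \tag{5.2}$$

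Let $\rho_t(\theta)$ be the risk of $\delta$ at $\theta$ when $f_{\tau(\theta)}$ in (5.1) is replaced by $f_t$. For fixed $t$ the conditional distribution of $E$ given $E\in I_\sigma$ does not depend on $\theta$. Hence $\rho_t\in\mathcal R$.

For $u\in(0,1)^n$ define $H_{\theta,\sigma}(u)$ as follows. In $W[\theta,\delta(E)]$, set $x_i=\xi^{-1}(u_i)$ when $\sigma_i=*$, and integrate each remaining $x_i$ against $\varphi_{\sigma_i}$. Put $H_\theta=\sum_\sigma P_\theta(\sigma)H_{\theta,\sigma}$. Since $f_t$ has integral $1$,

$$\rho_t(\theta)=\int H_\theta(u)\prod_if_t(u_i)\,du.$$

By Lemma 4.5 this is analytic in $t$, and (5.2) is the inequality (4.8). Theorem 4.2 gives $\rho_t(\eta)=v$ for all $t$ and all $\eta\in T$. By Lemma 4.5 again, the average of $H_\eta$ over permutations equals $v$ almost everywhere.

All terms of $H_\eta$ are non-negative. Keeping only the term $\sigma=(*,\dots,*)$, we obtain, for almost all $E\in I^n$,

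$$P_\eta(*)^n\,w_E^\delta(\eta)\le v\qquad(\eta\in T).$$

By Theorem 4.1(c), $w_E^\delta\le z+2\epsilon$ on $T$. By (4.3), $w_E^\delta\le z+4\epsilon$ on $\Omega$. Lemma 4.1 gives $w_E^\delta\notin K_N$, and Theorem 5.2 is proved.

THEOREM 5.3. *Under Assumptions 1, 2, 4′ and 5, the following are equivalent for each $n$:*

(i) *$W$ satisfies $C(n!)$;*

(ii) *for every density satisfying Assumption 3 there is an optimum estimate based on $n$ observations;*

(iii) *for every regular density there is a minimax estimate based on $n$ observations.*

*In the analytic case, (iii) may be restricted to infinitely differentiable densities which are real analytic in $\theta$.*

PROOF: Theorem 5.1 shows that (i) implies (ii), and (ii) implies (iii). If (i) fails, apply Theorem 5.2 with $N=n!$. Its conclusion contradicts (2.3), so there is no minimax estimate for that density. This proves Theorem 5.3.

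THEOREM 5.4. *Under the same assumptions, and for each $n$, every density satisfying Assumption 3 admits a minimax estimate symmetric in the $n$ observations if and only if $C(1)$ holds.*

PROOF: If $\delta$ is symmetric, then $w_E^\delta\in K_1$. The assertion follows from Theorem 5.1 and from Theorem 5.2 with $N=1$.

Since $n!$ divides $(n+1)!$, the statements in Theorem 5.3 hold exactly for $n\ge n(W)$, where $n(W)$ is a positive integer or $\infty$. We compute this number in several cases.

COROLLARY 5.1. *Let $\Omega$ be the set of lines through the origin of $\mathbf R^d$, $d\ge2$, and let $W$ be the squared sine of the angle. Then $n(W)$ is the least $n$ with $n!\ge d$. For each smaller $n$ there is a regular density, real analytic in $\theta$, with no minimax estimate.*

PROOF: Identify a line with its orthogonal projection matrix. Then $W(\theta,a)=1-\operatorname{tr}(\theta a)$, and we are in the analytic case. The members of $K$ are the functions $1-\operatorname{tr}(\theta A)$ with $A$ positive semidefinite of trace $1$. If one lies below another, the difference of the matrices is semidefinite with trace $0$, so they are equal. Thus $C(N)$ says that every such $A$ is an average of $N$ projections of rank one.

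For $A$ of full rank this requires $N\ge d$. The converse is known [8], and can be seen as follows. Let $N\ge d$, and let $B$ be the $d\times N$ matrix $(A^{1/2},0)$. Every real symmetric matrix is orthogonally similar to one with constant diagonal [9]. Applying this to $B^{\mathsf T}B$ gives an orthogonal $Q$ for which all columns of $BQ$ have squared length $1/N$. Then $A=(BQ)(BQ)^{\mathsf T}$ is the required average. This proves Corollary 5.1.

COROLLARY 5.2. *Under squared Euclidean distance, $n(W)=2$ for a sphere of positive dimension, $n(W)=3$ for the rotation group $SO(3)\subset\mathbf R^9$, and $n(W)=\infty$ for a non-circular ellipse. For the circle under squared arc length, $n(W)=\infty$.*

PROOF: On the unit sphere the members of $K$ are the functions $2-2\theta\cdot m$ with $|m|\le1$, and no two distinct ones are comparable. Every such $m$ is the midpoint of two points of the sphere, but $m=0$ is not on the sphere. So $C(2)$ holds and $C(1)$ fails.

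If two rotations are represented by unit quaternions $q$ and $q'$, their squared distance is $8[1-(q\cdot q')^2]$. Up to a constant factor this is Corollary 5.1 with $d=4$.

Let the ellipse have center $0$, and let $\pm b$ be the ends of its minor axis. Let $z$ be a mixture of $W(\cdot,b)$ and $W(\cdot,-b)$ with irrational weights. Suppose that $w\in K_N$ and $w\le z$. Extend both functions to the plane by their formulas. The difference $w-z$ is affine, so it is non-positive inside the ellipse as well. On the other hand $w(0)\ge|b|^2=z(0)$, with equality only if $w$ uses the points $\pm b$ alone. Thus $w$ uses only these points, and $w-z$ has an interior maximum equal to $0$. Hence $w=z$, which is impossible because the weights of $w$ are rational.

For squared arc length, all members of $K$ have the same integral over the circle, so comparable members are equal. No Fourier coefficient of $x^2$ on $[-\pi,\pi]$ vanishes. The function (2.1) therefore determines $\nu$, and the uniform distribution violates (1.2) for every $N$. This proves Corollary 5.2.

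On the sphere with squared Euclidean distance, two or more observations thus always admit an optimum estimate. Nevertheless Theorem 5.2, with $N=1$, gives for each $n\ge2$ an identifiable family, analytic in $\theta$, in which every minimax estimate depends on the order of the observations.

## 6. Relationship to earlier results on the elimination of randomization

In the language of [1, Section 6], Theorem 5.3 says when the statistician is sure to have an optimal pure strategy. The games constructed in Theorem 5.2 are still strictly determined. The estimates $\delta_m$ bring the maximum risk arbitrarily close to $v$. Nature secures $v$ with a finitely supported distribution on the zeros of $\tau$, namely $g$ in the general case and the weights (4.9) in the analytic case. When $C(n!)$ fails, a randomized rule attains this value and no estimate does.

Condition $C(1)$ is equivalent, by induction and compactness, to the convexity without linear structure that Fan [4] introduced as a sufficient condition for minimax theorems. It includes the convex losses of [2] and, by Lemma 3.1, the weight functions of [1]. Under Assumptions 4′ and 5, Theorem 5.3 shows that it is necessary when arbitrary continuous joint densities are allowed. Corollaries 5.1 and 5.2 show that it ceases to be necessary for repeated observations.

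Particular problems in which randomization cannot be eliminated have been known since [2] and [3]. Randomized minimax regret rules also occur in normal models with partially identified parameters; see [10]. Theorem 5.2 differs from such examples in that the weight function is given in advance, the sample size is arbitrary, and the parameter is identifiable.

Two ingredients of our proof have well known antecedents. The use of the order of a sample as a chance mechanism goes back at least to von Neumann's device for obtaining a fair toss from a biased coin [11]. Lemma 4.5 asserts bounded completeness of the order statistics for the family (4.6). Completeness of the order statistics was proved for nonparametric families by Fraser [12] and studied for parametric families by Mattner [13]. Completeness alone does not decide the minimax problem, since a minimax estimate need only keep its risk below a bound. Theorems 4.1 and 4.2 turn that bound into an identity to which completeness applies.
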